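# The Price of Causality in Randomized Optimal Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** KL-regularized optimal switching minimizes a linear cost plus a relative entropy over path laws in which the regime does not anticipate the state. Fixing only the marginal law of the state, as in entropic optimal transport, gives a static problem. We compare the two for an uncontrolled elliptic diffusion as the switching costs and the temperature $\lambda$ vanish, at any relative speed. Under a transversality condition on the running costs, the loss relative to frictionless switching in the static problem is asymptotically
$$\theta=\frac{2\pi\,6^{2/3}}{\Gamma(1/6)^2}=0.66959\ldots$$
times the loss in the causal problem. The constant does not depend on the dimension, the coefficients or the number of regimes. In both problems the temperature acts as an additional switching cost $\frac23\lambda\log\frac1\lambda$. If $\kappa$ is the largest resulting cost, foresight over times much longer than $\kappa^{2/3}$ yields the whole gain, and foresight over much shorter times yields none of it.

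## 1 Introduction

Consider an operator who runs a plant in one of several regimes while prices diffuse. She does worse than an ideal operator who is always in the cheapest regime, for two reasons. Changing regime is costly, and she cannot tell whether a change in the ranking of the regimes will last. How much of her loss is due to the second reason?

The question takes a precise form in the randomized switching model of Dong [9]. There the entropy penalty is identified with a Kullback–Leibler divergence on path space. Dong observes that the problem then has the same form as entropic optimal transport, with a different set of admissible measures. We measure the effect of that difference. We keep the cost and the reference measure, and admit every path law with the correct marginal for the state. When frictions are small, this always removes the same fraction of the loss, about 33.04%.

### 1.1 Literature Review

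For fixed positive switching costs, Huang, Li, Yu and Zhou [12] proved that the regularized value converges to the classical one, and Dong [9] obtained the bound $O(\lambda\log\frac1\lambda)$. The constant in this bound diverges as the switching costs vanish.

Without regularization, Barles and Jakobsen [4] bounded the effect of a small switching cost $\kappa$ by $O(\kappa^{1/3})$ for Lipschitz data. In regular models the optimal hysteresis band has width of order $\kappa^{1/3}$, which leads to a loss of order $\kappa^{2/3}$; see Dixit [8] and de Lataillade et al. [14]. We prove the form of this cube-root law that we need, but do not regard it as our contribution.

Non-anticipation as a constraint on couplings is the subject of causal transport [13], which Acciaio, Backhoff-Veraguas and Zalashko [1] used to bound the value of information. Worst-case comparisons between online and offline switching go back to Borodin, Linial and Saks [7]. The works closest in spirit to ours compare adapted and clairvoyant tracking of a Brownian path (Lifshits and Setterqvist [15]) or a fractional one (Autran [3]). Stopping with a window of foresight is studied in [10].

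Our computation of $\theta$ combines four known ideas:

- the link between truncated variation and two-sided reflection [16];
- the stable process obtained from integrated Brownian motion at inverse local time [5];
- the exit probabilities of that process [6];
- the description of a doubly reflected Lévy process through an exit problem [2].

The limit theorems of [17] for truncated variation are governed by quadratic variation, which vanishes for the paths that arise here.

### 1.2 Our Contribution

First, we find the exact asymptotic ratio $\theta$ between the static and causal losses (Theorem 4.3). To our knowledge it is new even for two regimes in one dimension at zero temperature. It comes from an explicit solution of the clairvoyant problem along a Brownian path (Theorem 3.2).

Second, we show that the KL penalty is asymptotically equivalent to a switching cost $\frac23\lambda\log\frac1\lambda$, whatever the amount of foresight (Lemma 4.1). With free switching, the regularization bias is therefore of order $(\lambda\log\frac1\lambda)^{2/3}$, with an explicit constant.

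Third, we identify the time scale at which foresight starts to matter, and we describe nearly optimal laws on both sides of it (Corollary 4.4).

Section 2 defines the problems. Section 3 treats two regimes along a Brownian path, and Section 4 states the general results. Proofs are in Section 5, and the appendix collects occupation estimates.

**Notations.** $\mathcal O\subset\mathbb R^d$ is a bounded smooth domain, and $\mathbb I_m=\{1,\dots,m\}$ with $m\ge2$. The initial point $(x,i)\in\mathcal O\times\mathbb I_m$ is fixed and omitted from the notation. Step functions are right-continuous with finitely many jumps, and $\mathrm{TV}$ denotes total variation. We put $D(\pi|1)=\pi\log\pi-\pi+1$. Constants $C$ may change between occurrences.

## 2 Problem Setup

### 2.1 Classical and Randomized Switching Problems

The state solves
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,$$
and regime $j$ has running cost $L_j$. This is the model of [9] with a drift common to all regimes, so that the law of $X$ can serve as a fixed marginal. Write
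$$h_{jl}=L_j-L_l,\qquad q_{jl}=|\sigma^T\nabla h_{jl}|^2,\qquad R_j=L_j-\min_lL_l .$$

**Assumption 2.1.**

1. $b,\sigma\in C_b^1(\mathbb R^d)$, the matrix $\sigma\sigma^T$ is uniformly elliptic, and $0\le L_j\in C^2_b(\mathbb R^d)$.
2. For $j\neq l$, $\nabla h_{jl}\ne0$ on $\bar{\mathcal O}\cap\{h_{jl}=0\}$.
3. The set $\mathcal T$ of points of $\bar{\mathcal O}$ where at least three of the $R_j$ vanish satisfies $\mathcal H^{d-1}(\mathcal T)=0$.

We represent discounting at rate $r>0$ by an independent exponential time $\tau$ of rate $r$. Let $\zeta$ be the minimum of $\tau$ and the exit time from $\mathcal O$. Let $(\mathcal F_t)$ be the augmented filtration of $W$ and $1_{\{\tau\le t\}}$.

A *cost matrix* is a nonnegative matrix with zero diagonal that satisfies the triangle inequality. A *strategy* is an $\mathbb I_m$-valued step process $I$, defined on an extension of the probability space, with $I_t=i$ for $t<0$ and all jumps in $[0,\zeta)$. Let $N(I)$ be its number of jumps. For a cost matrix $G$, set
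$$J(I)=\int_0^\zeta L_{I_t}(X_t)\,dt+\sum_tG_{I_{t-}I_t}.$$
The classical value $V^*$ is the infimum of $\mathbb EJ(I)$ over $W$-adapted processes frozen at $\zeta$. The frictionless value is
$$V^\circ=\mathbb E\int_0^\zeta\min_jL_j(X_t)\,dt .$$

Let $P^0_T$ be the law of the Markov chain with unit intensities, started at $i$ and stopped at $T$. Define
$$\mathrm{KL}(I)=\mathbb E\Big[\mathrm{KL}\big(\mathrm{Law}(I\mid\mathcal F_\infty)\,\big|\,P^0_\zeta\big)\Big],\qquad \mathcal J^\lambda(I)=\mathbb EJ(I)+\lambda\,\mathrm{KL}(I),$$
with $\mathcal J^0=\mathbb EJ$. If, given $\mathcal F_\infty$, $I$ is a Markov chain with bounded intensities $\pi^{jl}_t$, then
$$\mathrm{KL}(I)=\mathbb E\int_0^\zeta\sum_{l\ne I_t}D(\pi_t^{I_tl}|1)\,dt.\tag{2.1}$$
The regularized value $V^\lambda$ of [9] is the infimum of $\mathcal J^\lambda$ over bounded feedback intensities $\pi^{jl}(X_t)$. We set $V^0=V^*$.

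Allowing bounded $W$-predictable intensities does not lower $V^\lambda$. To see this, suppose first that the costs are positive and the triangle inequalities strict. By [9, Theorem 2.1], the regularized value is then a $C^2(\mathcal O)\cap C(\bar{\mathcal O})$ solution of
$$\mathcal LV_j-rV_j+L_j+\sum_{l\ne j}\min_{\pi\ge0}\big\{(V_l+G_{jl}-V_j)\pi+\lambda D(\pi|1)\big\}=0,\qquad V_j|_{\partial\mathcal O}=0,$$
where $\mathcal L$ is the generator of $X$. Itô's formula gives the claim. For general $G$, add $\delta$ to the off-diagonal entries and let $\delta\downarrow0$, using that bounded intensities give $\mathbb EN(I)<\infty$.

### 2.2 Switching Problem with Foresight

A strategy has *foresight* $w\in[0,\infty]$ if, for every $t\ge0$, the path $(I_s)_{s\le t}$ is conditionally independent of $\mathcal F_\infty$ given $\mathcal F_{t+w}$. Set
$$U^{\lambda,w}=\inf\{\mathcal J^\lambda(I):\ I\text{ has foresight }w\}.$$
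Then $V^\circ\le U^{\lambda,\infty}\le U^{\lambda,w}\le U^{\lambda,0}\le V^\lambda$.

For $w=0$ the constraint is that of causal transport. For $w=\infty$ only the marginal constraint remains, and for $\lambda>0$ the Gibbs variational principle gives
$$U^{\lambda,\infty}=-\lambda\,\mathbb E\log\int e^{-J(I)/\lambda}\,P^0_\zeta(dI).$$
We call this the *static* value. At $\lambda=0$ it is the expected cost of an operator who knows the whole path in advance.

## 3 Two Regimes along a Brownian Path

Near a point where two regimes are equally cheap, only the difference $h$ of their running costs and the cost $k$ of a round trip matter. For a continuous $h$ on $[s,s']$ and a step function $u:[s,s')\to[0,1]$, put
$$\mathcal E_k(u;h)=\int_s^{s'}\big(uh^++(1-u)h^-\big)dt+\frac k2\mathrm{TV}(u),\qquad \Phi_k(h;[s,s'])=\inf_u\mathcal E_k(u;h).$$
Restriction and concatenation show that
$$0\le\Phi_k(h;[s,s''])-\Phi_k(h;[s,s'])-\Phi_k(h;[s',s''])\le k/2.\tag{3.1}$$

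The first lemma is a version of the relation in [16].

**Lemma 3.1.** Let $k>0$, and let $p$ be the two-sided Skorokhod reflection of $t\mapsto\int_s^th$ in $[-k/2,k/2]$. Then
$$\big|\Phi_k(h;[s,s'])-\tfrac12\mathrm{TV}(p)\big|\le k/2 .$$
Moreover, some $\{0,1\}$-valued $u$ satisfies $\mathcal E_k(u;h)\le\Phi_k(h;[s,s'])+k$.

Set
$$c_*=\frac12\Big(\frac34\Big)^{2/3},\qquad\theta=\frac{2\pi\,6^{2/3}}{\Gamma(1/6)^2}.$$
We shall see that $c_*k^{2/3}$ is the loss of an adapted operator per unit of Brownian local time. The next theorem gives the clairvoyant counterpart.

**Theorem 3.2.** Let $B$ be a standard Brownian motion with any starting point, and let $\ell^B$ be its occupation density at $0$. As $k\downarrow0$,
$$k^{-2/3}\,\Phi_k(B;[0,t])\longrightarrow\theta c_*\,\ell^B_t$$
in probability, uniformly for $t$ in compact sets.

## 4 The Difference between $V^\lambda$ and $U^{\lambda,w}$

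For a cost matrix $K$, define the excess cost
$$\mathcal C_K(I)=\int_0^\zeta R_{I_t}(X_t)\,dt+\sum_tK_{I_{t-}I_t}.$$
Let $F^w(K)$ be the infimum of $\mathbb E\,\mathcal C_K$ over strategies with foresight $w$. Let $F^*(K)$ be the infimum over classical strategies.

Given $(G,\lambda)$ with $0\le\lambda<1$, the *effective cost matrix* is
$$K_{jl}=G_{jl}+\tfrac23\lambda\log\tfrac1\lambda\qquad(j\ne l),\tag{4.1}$$
with $K=G$ when $\lambda=0$. The first lemma removes the temperature from the problem.

**Lemma 4.1.** For each $\delta\in(0,1)$ there is $\lambda_\delta>0$ such that the following hold for $0\le\lambda<\lambda_\delta$, all $G$ and all $w$, with $K$ given by (4.1).

(a) Every strategy satisfies $\mathcal J^\lambda(I)-V^\circ\ge(1-\delta)\,\mathbb E\,\mathcal C_K(I)-\delta\lambda^{2/3}$.

(b) We have
$$U^{\lambda,w}-V^\circ\le(1+2\delta)F^w(K)+\delta\lambda^{2/3},\qquad V^{\lambda}-V^\circ\le(1+2\delta)F^*(K)+\delta\lambda^{2/3}.$$

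The loss concentrates on the interfaces $\Sigma_{jl}=\{y\in\bar{\mathcal O}:R_j(y)=R_l(y)=0\}$. Let $\ell^{jl}$ be the semimartingale local time at $0$ of $h_{jl}(X_{t\wedge\zeta})$, and put
$$\mu^{jl}(dt)=1_{\Sigma_{jl}}(X_t)\,q_{jl}(X_t)^{-1/3}\,d\ell^{jl}_t,\qquad\Lambda_{jl}=\mathbb E\,\mu^{jl}([0,\zeta]),$$
$$\mathcal S(K)=c_*\sum_{j<l}(K_{jl}+K_{lj})^{2/3}\Lambda_{jl}.$$
For example, let $d=1$ and let $\Sigma_{jl}$ be a single point $y\in\mathcal O$. Then $\Lambda_{jl}=\mathcal G(x,y)|\sigma(y)|^{4/3}|h_{jl}'(y)|^{1/3}$, where $\mathcal G$ is the Dirichlet Green function of $r-\mathcal L$.

**Lemma 4.2.** Let $K$ run through cost matrices with $\kappa=\max_{j,l}K_{jl}\downarrow0$.

(a) If $w=o(\kappa^{2/3})$, then both $F^w(K)$ and $F^*(K)$ equal $\mathcal S(K)+o(\kappa^{2/3})$.

(b) If $w/\kappa^{2/3}\to\infty$, then $F^w(K)=\theta\,\mathcal S(K)+o(\kappa^{2/3})$.

Together the two lemmas give the main result.

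**Theorem 4.3.** Let Assumption 2.1 hold, and let $(G,\lambda)\to(0,0)$ through nonzero values in any manner. Let $K$ be given by (4.1) and $\kappa=\max_{j,l}K_{jl}$. Then
$$V^\lambda-V^\circ=\mathcal S(K)+o(\kappa^{2/3}),$$
and
$$U^{\lambda,w}-V^\circ=\begin{cases}\mathcal S(K)+o(\kappa^{2/3})&\text{if } w/\kappa^{2/3}\to0,\\[2pt] \theta\,\mathcal S(K)+o(\kappa^{2/3})&\text{if }w/\kappa^{2/3}\to\infty.\end{cases}$$
In particular, if $\liminf\kappa^{-2/3}\mathcal S(K)>0$, then
$$\frac{U^{\lambda,\infty}-V^\circ}{V^\lambda-V^\circ}\longrightarrow\theta .$$

The last condition holds, for instance, when some $\Lambda_{jl}$ is positive and the off-diagonal entries of $K$ are comparable.

For $G=0$ we have $V^*=V^\circ$. If $\Lambda=\sum_{j<l}\Lambda_{jl}>0$, the theorem then reads
$$V^\lambda-V^*\sim\frac\Lambda2\Big(\lambda\log\frac1\lambda\Big)^{2/3},\qquad U^{\lambda,\infty}-V^*\sim\frac{\theta\Lambda}2\Big(\lambda\log\frac1\lambda\Big)^{2/3}.$$
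In this case the dynamic and static entropic problems have the same limit and the same order of bias. Causality changes the leading constant by the factor $1/\theta$.

The same factor governs the behaviour of the optimizers.

**Corollary 4.4.** In Theorem 4.3, suppose that the off-diagonal entries of $G$ are equal. Put $\vartheta=1$ if $w/\kappa^{2/3}\to0$, and $\vartheta=\theta$ if $w/\kappa^{2/3}\to\infty$. Let $I$ be strategies with foresight $w$ such that $\mathcal J^\lambda(I)\le U^{\lambda,w}+o(\kappa^{2/3})$. Then
$$\mathbb E\int_0^\zeta R_{I_t}(X_t)\,dt=\tfrac13\vartheta\,\mathcal S(K)+o(\kappa^{2/3}),\qquad\kappa\,\mathbb EN(I)=\tfrac23\vartheta\,\mathcal S(K)+o(\kappa^{2/3}).$$

Thus foresight reduces the number of switches and the running regret in the same proportion. We do not treat the critical window $w\asymp\kappa^{2/3}$ or drifts that depend on the regime.

## 5 Proofs of the Main Results

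### 5.1 Proof of Lemma 3.1

Let $p$ be any continuous function with $|p|\le k/2$. Summation by parts gives
$$\frac k2\mathrm{TV}(u)\ge\sum_t p_t\,\Delta u_t=\big[(u-\tfrac12)p\big]_s^{s'-}-\int(u-\tfrac12)\,dp .$$
The boundary term has modulus at most $k/2$, and $uh^++(1-u)h^-=\frac12|h|+(u-\frac12)h$. Hence
$$\mathcal E_k(u;h)\ge\int\tfrac12|h|\,dt+\int(u-\tfrac12)(h\,dt-dp)-\frac k2.\tag{5.1}$$
Say that $u$ *matches* $p$ if $p=k/2$ at the upward jumps of $u$ and $p=-k/2$ at its downward jumps. In that case the reverse of (5.1) holds with $+k/2$ in place of $-k/2$.

Now take for $p$ the reflected path. It is Lipschitz, and almost everywhere $\dot p=h1_{\{|p|<k/2\}}$, with $\pm h\ge0$ on $\{p=\pm k/2\}$. The two integrals in (5.1) therefore add up to
$$\tfrac12\mathrm{TV}(p)+\int_{\{p=k/2\}}u|h|\,dt+\int_{\{p=-k/2\}}(1-u)|h|\,dt.$$
This proves $\Phi_k\ge\frac12\mathrm{TV}(p)-k/2$.

The path $p$ crosses from one barrier to the other finitely often. Choose a $\{0,1\}$-valued $u$ that jumps only at the starting instants of these crossings, with $u=0$ a.e. on $\{p=k/2\}$ and $u=1$ a.e. on $\{p=-k/2\}$. This $u$ matches $p$, so $\mathcal E_k(u;h)\le\frac12\mathrm{TV}(p)+k/2$. Both claims follow. ∎

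### 5.2 Proof of Theorem 3.2

Before the first zero of $B$ we have $\Phi_k=0$, so by (3.1) we may take $B_0=0$. Let $T_v$ be the inverse of $\ell^B$, and put $Y_t=\int_0^tB_s\,ds$ and $Z_v=Y_{T_v}$. Let $p$ be the reflection of $Y$ in $[-\frac12,\frac12]$, and put $\xi_v=p_{T_v}+\frac12\in[0,1]$.

*Step 1: the process $Z$.* By excursion theory, $Z$ is the difference of two independent copies of the subordinator $\int_0^{T_v}B_s^+ds$. For $z>0$, let $f(y)=\mathrm{Ai}((2z)^{1/3}y^+)/\mathrm{Ai}(0)$ and $\psi(z)=-\frac12f'(0+)$. By the Itô–Tanaka formula,
$$f(B_t)\exp\Big(-z\int_0^tB_s^+ds+\psi(z)\ell^B_t\Big)$$
is a local martingale, and it is bounded up to $T_v$. The Laplace exponent of the subordinator is therefore
$$\psi(z)=\frac{(6z)^{1/3}\,\Gamma(2/3)}{2\,\Gamma(1/3)}.$$
So $Z$ is symmetric stable of index $1/3$, and its Lévy measure $\nu$ satisfies
$$\nu((y,\infty))=c_0\,y^{-1/3},\qquad c_0=\frac{6^{1/3}}{2\,\Gamma(1/3)}.$$

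*Step 2: $\xi_v$ converges in law to $\mathrm{Beta}(\frac16,\frac16)$.* Fix $y\in(0,1)$ and put $t=T_v$. The reversed process $\hat Z_{v'}=Z_v-Z_{(v-v')-}$, $v'<v$, has the law of $Z$.

Suppose that $\hat Z$ leaves $(y-1,y)$ before time $v$, and that its first exit is upward. Since $Y$ is monotone on each excursion interval of $B$, there is $s\le t$ with
$$Y_t-Y_s=y,\qquad Y_t-Y_{s'}\ge y-1\quad\text{for all }s'\in[s,t].$$
Away from the upper barrier, $p-Y$ is nondecreasing. If $p$ avoids that barrier on $[s,t]$, then $\xi_v\ge Y_t-Y_s=y$. Otherwise let $s'$ be its last visit in $[s,t]$; then $\xi_v\ge1+Y_t-Y_{s'}\ge y$. Symmetrically, a downward first exit gives $\xi_v\le y$.

By [6], a symmetric $\alpha$-stable process started at $y'\in(0,1)$ leaves $(0,1)$ upward with probability
$$\frac{\Gamma(\alpha)}{\Gamma(\alpha/2)^2}\int_0^{y'}\big(s(1-s)\big)^{\alpha/2-1}ds .$$
Let $\xi$ have the law $\mathrm{Beta}(\frac16,\frac16)$. Exit times are finite, so as $v\to\infty$,
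$$\liminf\mathbb P(\xi_v\ge y)\ge\mathbb P(\xi\ge y),\qquad\liminf\mathbb P(\xi_v\le y)\ge\mathbb P(\xi\le y).$$
As $y$ is arbitrary, $\xi_v\to\xi$ in law.

*Step 3: the mean loss.* The variation of $p$ accrues only during excursions of $B$. An excursion of absolute area $y$ at local time $v$ contributes $y\wedge(1-\xi_{v-})$ if it is positive, and $y\wedge\xi_{v-}$ if it is negative. The compensation formula gives
$$\mathbb E\,\mathrm{TV}(p;[0,T_v])=\frac32c_0\int_0^v\mathbb E\big[\xi_{v'}^{2/3}+(1-\xi_{v'})^{2/3}\big]\,dv'.$$
Since $\Gamma(5/6)\Gamma(1/6)=2\pi$, we have $\mathbb E\,\xi^{2/3}=2\pi\,\Gamma(1/3)/\Gamma(1/6)^2$. By Lemma 3.1 and Step 2,
$$\frac1v\,\mathbb E\,\Phi_1(B;[0,T_v])\longrightarrow\frac32c_0\,\mathbb E\,\xi^{2/3}=\frac{3\pi\,6^{1/3}}{2\,\Gamma(1/6)^2}=\theta c_* .$$

*Step 4: conclusion.* For fixed $v_0$, the variables $\Phi_1(B;[T_{nv_0},T_{(n+1)v_0}])$ are i.i.d. and integrable. Apply (3.1) and the strong law of large numbers, and then let $v_0\to\infty$. This gives $v^{-1}\Phi_1(B;[0,T_v])\to\theta c_*$ almost surely.

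By Brownian scaling, $\Phi_k(B;[0,T_v])$ has the law of $k\,\Phi_1(B;[0,T_{vk^{-1/3}}])$. Hence $k^{-2/3}\Phi_k(B;[0,T_v])\to\theta c_*v$ in probability for each $v$. Both $\Phi_k(B;[0,t])$ and $\ell_t^B$ are nondecreasing in $t$, so a fine grid of values of $v$ gives local uniform convergence. ∎

### 5.3 Proof of Lemma 4.1

The case $\lambda=0$ is immediate, so let $\lambda>0$ be small.

*Part (a).* Put $\rho=\lambda^{-\frac23(1-\delta)}$. The Gibbs variational inequality, applied conditionally on $\mathcal F_\infty$, gives
$$\lambda\,\mathrm{KL}(I)\ge\mathbb E\Big[\lambda N(I)\log\rho-\delta\int_0^\zeta R_{I_t}(X_t)\,dt\Big]-\lambda\,\mathbb E\log\mathcal Z,$$
where
$$\mathcal Z=\int\rho^{N(I)}\exp\Big(-\frac\delta\lambda\int_0^\zeta R_{I_t}(X_t)\,dt\Big)P_\zeta^0(dI).$$
Since $\lambda\log\rho=(1-\delta)\frac23\lambda\log\frac1\lambda$, it suffices to bound $\lambda\,\mathbb E\log\mathcal Z$ from above by $o(\lambda^{2/3})$.

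Let $M_t$ be the symmetric matrix with off-diagonal entries $\rho$ and diagonal entries $-(m-1)-\delta R_j(X_t)/\lambda$. By the forward equation, $\mathcal Z$ is the sum of the coordinates of $y(\zeta)$, where $\dot y=M_ty$ and $y(0)$ is the $i$-th basis vector. Hence
$$\log\mathcal Z\le\tfrac12\log m+\int_0^\zeta\beta_t\,dt,$$
where $\beta_t\le m\rho$ is the top eigenvalue of $M_t$.

Let $R_{(2)}$ be the second smallest of the numbers $R_j(X_t)$. Put $A=\delta R_{(2)}/\lambda$ and $z=2m\lambda\rho/\delta$. Take a unit vector whose coordinates, other than that of one cheapest regime, have joint norm $s$. The quadratic form of $M_t$ at this vector is at most
$$2\rho\sqrt m\,s+(m\rho-A)s^2 .$$
If $R_{(2)}\ge z$, then $A\ge2m\rho$, and this expression is at most $2m\rho^2/A=\rho z/R_{(2)}$. Since $R_{(2)}=|h_{jl}(X_t)|$ for some pair $j\neq l$,
$$\beta_t\le m\rho\sum_{j<l}\min\Big(1,\frac z{|h_{jl}(X_t)|}\Big).$$
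By Lemma A.1(a), the expected time integral of each summand is at most $C\int_0^1\min(1,z/s)\,ds=Cz\log(e/z)$. Therefore
$$\lambda\,\mathbb E\log\mathcal Z\le C\lambda+C_\delta(\lambda\rho)^2\log\tfrac1\lambda .$$
This is $o(\lambda^{2/3})$, because $(\lambda\rho)^2=\lambda^{2/3+4\delta/3}$.

*Part (b).* Now put $\rho=\lambda^{-\frac23(1+\delta)}$. Let $\hat I$ be a strategy, and write $\hat N=N(\hat I)$ and $\hat A=\int_0^\zeta R_{\hat I_t}(X_t)dt$. Take an independent Poisson clock of rate $\rho$. Let $I$ start at $i$ and copy the current value of $\hat I$ at each ring before $\zeta$.

If $\hat I$ has foresight $w$, so does $I$. If $\hat I$ is classical, then $I$ has the bounded $W$-predictable intensities $\rho1_{\{\hat I_{t-}=l\}}$, and so $V^\lambda\le\mathcal J^\lambda(I)$. It therefore suffices to prove
$$\mathcal J^\lambda(I)-V^\circ\le(1+2\delta)\,\mathbb E\,\mathcal C_K(\hat I)+\delta\lambda^{2/3}.\tag{5.2}$$

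The successive regimes of $I$ form a subsequence of those of $\hat I$. Thus $N(I)\le\hat N$, and by the triangle inequality $I$ pays no more in switching costs than $\hat I$. Apply (2.1) conditionally on $\hat I$ and use convexity of relative entropy:
$$\lambda\,\mathrm{KL}(I)\le(1+\delta)\tfrac23\lambda\log\tfrac1\lambda\;\mathbb E\hat N+C\lambda.\tag{5.3}$$

It remains to bound the running cost. Given $\mathcal F_\infty$ and $\hat I$, for $t<\zeta$ the variable $I_t$ has the law of $\hat I_{t-v}$, where $v$ is exponential of rate $\rho$. Choose $\gamma\in(0,\frac12)$ such that
$$\gamma':=\tfrac23(1+\delta)(1+\gamma)-1>0 .$$
Let $H$ be the $\gamma$-Hölder constant of $\bar X_t=X_{(t\vee0)\wedge\zeta}$. It has moments of all orders, by Kolmogorov's criterion on unit intervals and the bound $\zeta\le\tau$.

For real $v$, define
$$\Delta(v)=\int_{\mathbb R}\big(R_{\hat I_{t-v}}-R_{\hat I_t}\big)(\bar X_t)\,dt=\sum_{s}\int_s^{s+v}h_{\hat I_{s-}\hat I_s}(\bar X_t)\,dt,$$
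where $s$ runs over the jump times of $\hat I$. The part of the first integral outside $[0,\zeta]$ has modulus at most $C|v|$. For $v>0$, the first expression and $R_j\ge0$ give
$$\Delta(-v/\delta)\ge-\hat A-Cv/\delta .$$
In the second expression, the values of the integrands at the jump times cancel in the combination
$$\Delta(v)+\delta\,\Delta(-v/\delta)\le C_\delta\,\hat NHv^{1+\gamma}.$$
Consequently,
$$\int_0^\zeta R_{\hat I_{t-v}}(X_t)\,dt\le(1+\delta)\hat A+Cv+C_\delta\hat NHv^{1+\gamma}.$$

On $\{H\le\lambda^{-\gamma'}\}$, average this over $v$ and use $\rho^{-1-\gamma}=\lambda^{1+\gamma'}$. On the complement, bound the running cost by $C\zeta$; this contributes at most $C_\delta\lambda$ in expectation. We obtain
$$\mathbb E\int_0^\zeta R_{I_t}(X_t)\,dt\le(1+\delta)\,\mathbb E\hat A+C_\delta\lambda\,\mathbb E\hat N+C_\delta(\rho^{-1}+\lambda).$$
For small $\lambda$ we have $C_\delta\lambda\le\delta\cdot\frac23\lambda\log\frac1\lambda$, and $\rho^{-1}+\lambda=o(\lambda^{2/3})$. Together with (5.3), this proves (5.2). ∎

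### 5.4 Proof of Lemma 4.2

Along subsequences, $K/\kappa$ converges to a cost matrix $g$. For each $\delta>0$, eventually $(1-\delta)\kappa g_{jl}\le K_{jl}\le\kappa(g_{jl}+\delta)$ for $j\ne l$. The values $F^w$ and $F^*$ are monotone in $K$, and $\mathcal S$ is continuous and homogeneous. So we may assume that $K=\varepsilon g$ with $g$ fixed and $\varepsilon\downarrow0$ along a sequence. For the upper bounds we may also assume $g_{jl}>0$ for $j\neq l$.

We fix a small $\eta>0$, let $\varepsilon\to0$, and then let $\eta\to0$. Constants may depend on $g$, but not on $\eta$ or $\varepsilon$.

*Step 1: cells.* Put $t_0=0$ and
$$t_{n+1}=\zeta\wedge\inf\{t>t_n:|X_t-X_{t_n}|=\eta\}.$$
The nonempty intervals $[t_n,t_{n+1})$ are called cells. Their number $n_\eta$ satisfies $\eta^2\,\mathbb E(n_\eta-1)\le C$, by Itô's formula for $|X_t-X_{t_n}|^2$.

Let $\mathcal B_n=\{y\in\bar{\mathcal O}:|y-X_{t_n}|\le\eta\}$. Cell $n$ has *type* $\{j,l\}$ if $\mathcal B_n$ meets $\Sigma_{jl}$ and $L_j\vee L_l<L_{j'}$ on $\mathcal B_n$ for every other regime $j'$. A cell has at most one type, which is known at time $t_n$. On a cell of type $\{j,l\}$ write
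$$h=h_{jl}(X),\quad q=q_{jl}(X),\quad q_n=q_{jl}(X_{t_n}),\quad k_n=g_{jl}+g_{lj},$$
$$z_n=k_n^{2/3}q_n^{-1/3}\big(\ell^{jl}_{t_{n+1}}-\ell^{jl}_{t_n}\big).$$
On such cells $q$ is bounded away from zero and $|q/q_n-1|\le C\eta$. Sums over $n$ run over typed cells with $k_n>0$.

If $t<\zeta$ and $X_t\in\Sigma_{jl}\setminus\mathcal T$, then $t$ lies in a cell of type $\{j,l\}$ for all small $\eta$. Let $\mathcal U$ be the union of the untyped cells. Lemma A.1(c) and dominated convergence give, as $\eta\to0$,
$$c_*\,\mathbb E\sum_nz_n\to\mathcal S(g),\qquad\omega(\eta):=\sum_{j<l}\mathbb E\,\mu^{jl}(\mathcal U)\to0.\tag{5.4}$$

Put $a_n=(3\varepsilon k_nq_n/4)^{1/3}$ and $a=\varepsilon^{1/3}$, and define
$$A=\sum_n\frac1{2q_n}\int_{t_n}^{t_{n+1}}|h|1_{\{|h|<a_n\}}\,q\,dt,\qquad A'=a\sum_{j<l}\int_{\mathcal U}1_{\{R_j\vee R_l\le a\}}(X_t)\,dt.$$
By Lemma A.1(a), $\varepsilon^{-2/3}A$ and $\varepsilon^{-2/3}A'$ are bounded in $L^2$. By Lemma A.1(b), almost surely,
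$$\varepsilon^{-2/3}A\to c_*\sum_nz_n,\qquad\limsup\varepsilon^{-2/3}A'\le C\sum_{j<l}\mu^{jl}(\mathcal U).\tag{5.5}$$
For the second statement, fix $a'>0$ and bound the indicator by $1_{\{|h_{jl}|\le a\}}1_{\{R_j\vee R_l\le a'\}}$. Then use the portmanteau theorem and let $a'\downarrow0$. The $L^2$ bounds allow us to take expectations in (5.5).

We write $\mathcal N$ for any random variable with $\mathbb E|\mathcal N|=o(\varepsilon^{2/3})$ at fixed $\eta$. One example is $\varepsilon n_\eta$. Another is
$$\int_0^\zeta\phi_t\,dh_{jl}(X_t),\qquad|\phi_t|\le Ca^21_{\{|h_{jl}(X_t)|\le Ca\}},\tag{5.6}$$
where $\phi$ is progressive for a filtration containing $(\mathcal F_t)$ in which $W$ is a Brownian motion. Indeed, by Lemma A.1(a), its $L^2$ norm is $O(a^{5/2})$.

*Step 2: reduction to two regimes.* On a cell of type $\{j,l\}$ with $k_n>0$, define for each regime $j'$
$$\upsilon(j')=\frac{g_{lj'}-g_{jj'}+g_{jl}}{k_n},\qquad\chi(j')=\frac{g_{jj'}+g_{lj'}}2 .$$
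Then $\upsilon(j)=1$ and $\upsilon(l)=0$. The triangle inequality gives $0\le\upsilon\le1$ and
$$g_{j'j''}\ge\max(g_{jj''}-g_{jj'},\,g_{lj''}-g_{lj'})=\chi(j'')-\chi(j')+\frac{k_n}2|\upsilon(j'')-\upsilon(j')|,$$
with equality when $\{j',j''\}=\{j,l\}$.

On the cell, $R_j=h^+$, $R_l=h^-$, and $R_{j'}\ge|h|$ for all other $j'$. The increments of $\chi$ telescope. Hence the excess cost of any strategy $I$ inside the cell is at least
$$\mathcal E_{\varepsilon k_n}(\upsilon(I);h)-C\varepsilon .$$
If $I$ uses only $j$ and $l$ there, that cost is also at most $\mathcal E_{\varepsilon k_n}(\upsilon(I);h)+C\varepsilon$.

*Step 3: lower bound for short foresight.* On a typed cell, let $\hat h$ be $h$ truncated to $[-a_n,a_n]$, and put
$$p=\frac{\hat h^3/3-a_n^2\hat h}{q_n}.$$
Then $|p|\le\varepsilon k_n/2$, and $p=\mp\varepsilon k_n/2$ when $h=\pm a_n$. As a function of $h$, $p$ has a Lipschitz derivative, so
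$$dp=1_{\{|h|<a_n\}}\Big(\frac q{q_n}h\,dt+\frac{h^2-a_n^2}{q_n}\,dh\Big).$$
Insert this in (5.1), with $\hat h$ in place of $h$ and with $u$ adapted to a filtration as in (5.6). Summed over the cells, the $dh$ terms have the form (5.6). The remaining integrand is
$$\tfrac12|\hat h|+(u-\tfrac12)\Big(\hat h-\frac q{q_n}h1_{\{|h|<a_n\}}\Big).\tag{5.7}$$
It is nonnegative where $|h|\ge a_n$, and equals $(1+O(\eta))\frac{q}{2q_n}|h|$ elsewhere. Thus
$$\sum_n\mathcal E_{\varepsilon k_n}(u;\hat h)\ge(1-C\eta)A+\mathcal N,\tag{5.8}$$
with a bound on $\mathbb E|\mathcal N|$ that is uniform in $u$.

Let $I$ have foresight $w=o(\varepsilon^{2/3})$. Then $W$ is a Brownian motion in the filtration $\mathcal F_t\vee\sigma(I_s:s\le t-w)$. On cell $n$ put
$$u_t=\upsilon(I_t),\qquad\tilde u_t=\upsilon(I_{t-w})1_{\{t\ge t_n+w\}}.$$
The process $\tilde u$ is adapted to this filtration. On the cell it satisfies
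$$\mathrm{TV}(\tilde u)\le\mathrm{TV}(u)+1,\qquad\int|\tilde u-u|\,dt\le w\,(\mathrm{TV}(u)+1).$$
Since $|\hat h|\le a_n$, $a_nw=o(\varepsilon)$ and $\hat h^\pm\le h^\pm$, we get
$$\mathcal E_{\varepsilon k_n}(\tilde u;\hat h)\le(1+o(1))\,\mathcal E_{\varepsilon k_n}(u;h)+C\varepsilon .$$
Apply (5.8) to $\tilde u$, and use Step 2, (5.5) and (5.4). This gives
$$\liminf\varepsilon^{-2/3}F^w(\varepsilon g)\ge\mathcal S(g).$$

*Step 4: a classical strategy.* Define $I^{\rm th}$ as follows. It moves to a cheapest regime at the start of each cell. Inside a cell, it moves to a cheapest regime whenever $R_I(X)$ reaches a threshold, equal to $a_n$ on typed cells and to $a$ on untyped ones. Ties are broken by the smallest index. By continuity of $X$ there are finitely many switches, and $I^{\rm th}$ is classical. The switches at the times $t_n$ cost at most $C\varepsilon n_\eta$.

On a typed cell, $I^{\rm th}$ uses only $j$ and $l$, and $u=\upsilon(I^{\rm th})$ matches the process $p$ of Step 3. Where $|h|\ge a_n$, the strategy is in the cheaper regime. So (5.7) vanishes there, and $\mathcal E_{\varepsilon k_n}(u;h)=\mathcal E_{\varepsilon k_n}(u;\hat h)$. By the reverse form of (5.1), the typed cells cost at most $(1+C\eta)A+\mathcal N$ in total.

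On $\mathcal U$ the running excess cost is at most $A'$. To count the switches, let $f_j=\sum_{l\ne j}(h_{jl}^+)^2$. This function vanishes at the start of a sojourn in regime $j$, and is at least $a^2$ when the threshold is reached. By Itô's formula, the number $N'$ of switches inside untyped cells satisfies
$$\varepsilon N'\le a\int_{\mathcal U}\sum_{l\ne I_t}\Big(2h_{I_tl}^+\,dh_{I_tl}+1_{\{h_{I_tl}>0\}}\,q_{I_tl}\,dt\Big),$$
where $I=I^{\rm th}$ and all functions are evaluated at $X_t$. On $\mathcal U$, the inequality $h_{I_tl}>0$ forces $R_l<R_{I_t}\le a$. So the first term has the form (5.6), and the second is at most $CA'$. The untyped cells therefore cost at most $CA'+\mathcal N$, and
$$\mathcal C_{\varepsilon g}(I^{\rm th})\le(1+C\eta)A+CA'+\mathcal N.\tag{5.9}$$
By (5.5) and (5.4), $\limsup\varepsilon^{-2/3}F^*(\varepsilon g)\le\mathcal S(g)$. Since $F^w\le F^*$, this and Step 3 prove (a).

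*Step 5: the pathwise optimum.* Let $\Psi=\inf_I\mathcal C_{\varepsilon g}(I)$, with the infimum taken path by path. Rational jump times suffice, so $\Psi$ is measurable. Put $\Phi^{(n)}=\Phi_{\varepsilon k_n}(h;[t_n,t_{n+1}])$. Then
$$\sum_n\Phi^{(n)}-C\varepsilon n_\eta\le\Psi\le\sum_n\Phi^{(n)}+CA'+\mathcal N.\tag{5.10}$$
The lower bound is Step 2. For the upper bound, use the two-valued functions of Lemma 3.1 on typed cells and $I^{\rm th}$ on the others.

Fix $n$ and a finite horizon $T$. On the event that cell $n$ is typed, $q$ is bounded below there. So an equivalent change of measure removes the drift of $h$ on the part of the cell before $T$. By the Dambis–Dubins–Schwarz theorem, on this part
$$h_t=B_{\alpha(t)},\qquad\alpha(t)=\int_{t_n}^tq\,ds,\qquad\ell^B_{\alpha(t)}=\ell^{jl}_t-\ell^{jl}_{t_n},$$
for a Brownian motion $B$ started at $h_{t_n}$. A time change preserves total variation, and $dt=d\alpha/q$. Hence, on $\{\zeta\le T\}$,
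$$\Phi^{(n)}=(1+O(\eta))\,q_n^{-1}\,\Phi_{\varepsilon k_nq_n}\big(B;[0,\alpha(t_{n+1})]\big).$$
Theorem 3.2, applied conditionally on $\mathcal F_{t_n}$, shows that
$$\varepsilon^{-2/3}q_n^{-1}\,\Phi_{\varepsilon k_nq_n}\big(B;[0,\alpha(t_{n+1})]\big)\to\theta c_*z_n$$
in probability on this event.

Convergence in probability is preserved by equivalent changes of measure, $T$ is arbitrary, and there are finitely many cells almost surely. So, up to terms that tend to zero in probability,
$$(1-C\eta)\,\theta c_*\sum_nz_n\le\varepsilon^{-2/3}\sum_n\Phi^{(n)}\le(1+C\eta)\,\theta c_*\sum_nz_n .$$
Fatou's lemma carries the lower bound over to expectations. For the upper bound, (5.9) and the left inequality in (5.10) show that $\varepsilon^{-2/3}\sum_n\Phi^{(n)}$ is uniformly integrable. Also $\limsup\varepsilon^{-2/3}\mathbb EA'\le C\omega(\eta)$. Now (5.10) and (5.4) give
$$\varepsilon^{-2/3}\,\mathbb E\Psi\to\theta\,\mathcal S(g).\tag{5.11}$$

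*Step 6: long foresight.* Clearly $F^w\ge\mathbb E\Psi$ for every $w$. We claim that
$$F^w(\varepsilon g)\le\mathbb E\Psi+C\varepsilon w^{-1/2}\qquad(0<w\le1).\tag{5.12}$$
Since $F^w$ is nonincreasing in $w$, (5.11) and (5.12) imply (b).

Cut $[0,\zeta)$ into blocks at the multiples of $w$. Call a block *active* if some $h_{jl}(X)$ with $j\neq l$ vanishes on its closure. On an inactive block the cheapest regime is unique and constant, and we use it. On an active block, we use a measurably chosen step function that minimizes the excess cost of the block to within $\varepsilon$, with a free initial regime.

The concatenation has foresight $w$. The infima over the blocks add up to at most $\Psi$, and no switch occurs between adjacent inactive blocks. The excess cost is therefore at most $\Psi+C\varepsilon(1+n_{\rm act})$, where $n_{\rm act}$ is the number of active blocks.

Fix a pair $j\ne l$, and let $s$ be the first zero of $h_{jl}(X)$ in a given closed block, if there is one. By Doob's inequality, with conditional probability at least $\frac12$ we have $|h_{jl}(X_{t\wedge\zeta})|\le C\sqrt w$ on $[s,s+w]$. At most two blocks have $s+w>\zeta$, and almost every time lies in at most two of these intervals. Lemma A.1(a) then gives
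$$\mathbb E\,n_{\rm act}\le C+\frac Cw\sum_{j<l}\mathbb E\int_0^\zeta1_{\{|h_{jl}(X_t)|\le C\sqrt w\}}\,dt\le Cw^{-1/2}.$$
This proves (5.12). ∎

### 5.5 Proof of Theorem 4.3

For small $\lambda$ we have $\lambda\le\kappa$. By Lemma 4.1,
$$(1-\delta)F^w(K)-\delta\kappa^{2/3}\le U^{\lambda,w}-V^\circ\le(1+2\delta)F^w(K)+\delta\kappa^{2/3},$$
and
$$U^{\lambda,0}-V^\circ\le V^\lambda-V^\circ\le(1+2\delta)F^*(K)+\delta\kappa^{2/3}.$$
Apply Lemma 4.2, note that $\mathcal S(K)\le C\kappa^{2/3}$, and let $\delta\downarrow0$. ∎

### 5.6 Proof of Corollary 4.4

Here $K_{jl}=\kappa$ for $j\ne l$. Put $e_1=\mathbb E\int_0^\zeta R_{I_t}(X_t)dt$ and $e_2=\kappa\,\mathbb EN(I)$. Lemma 4.1(a) and Theorem 4.3 give
$$e_1+e_2\le\vartheta\,\mathcal S(K)+o(\kappa^{2/3}).$$
For each fixed $s>0$, Lemma 4.2 applied to $sK$ gives
$$e_1+s\,e_2\ge s^{2/3}\vartheta\,\mathcal S(K)-o(\kappa^{2/3}).$$
Subtract, divide by $(s-1)\kappa^{2/3}$, pass to the limit, and let $s\to1$ from either side. This yields $e_2=\frac23\vartheta\mathcal S(K)+o(\kappa^{2/3})$. The case $s=1$ then gives the formula for $e_1$. ∎

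## Appendix A. Occupation Estimates

**Lemma A.1.** Fix $j\ne l$, and write $h_t=h_{jl}(X_{t\wedge\zeta})$ and $q_t=q_{jl}(X_t)$.

(a) For all $a>0$, $\big\|\int_0^\zeta1_{\{|h_t|\le a\}}dt\big\|_{L^2}\le C\min(a,1)$.

(b) Almost surely, as $a\downarrow0$, the measures $\frac1{2a}1_{\{|h_t|\le a\}}q_t\,dt$ and $\frac1{a^2}|h_t|1_{\{|h_t|<a\}}q_t\,dt$ on $[0,\zeta]$ converge weakly to the atomless measure $d\ell^{jl}$.

(c) Almost surely, $\int_0^\zeta1_{\mathcal T}(X_t)\,d\ell^{jl}_t=0$.

*Proof.* The process $h$ has bounded drift and volatility, and $\zeta\le\tau$. By Tanaka's formula, its local times $\ell_\zeta(y)$ are bounded in $L^2$ uniformly in the level $y$. By Assumption 2.1, $q_t$ is bounded away from zero when $t\le\zeta$ and $|h_t|$ is small. The occupation formula gives (a) for small $a$, and $\zeta\in L^2$ gives it for the other values.

By (a), $h$ spends no time at $0$ before $\zeta$. Hence $y\mapsto\ell_t(y)$ is continuous at $0$, by [18, Theorem VI.1.7]. The occupation formula then shows that the distribution functions of both measures in (b) converge to $\ell^{jl}_t$.

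For (c), fix $s>0$. By the Gaussian upper bound for the transition density [11, Chapter 6], the density of $X_t$ is bounded uniformly in $t\ge s$. For continuous $f\ge0$, part (b), Fatou's lemma and the coarea formula give
$$\mathbb E\int_{s\wedge\zeta}^\zeta f(X_t)\,d\ell_t^{jl}\le\liminf_{a\downarrow0}\frac{C_s}a\int_{\bar{\mathcal O}\cap\{|h_{jl}|\le a\}}f\,dy\le C_s\int_{\bar{\mathcal O}\cap\{h_{jl}=0\}}f\,d\mathcal H^{d-1}.$$
The set $\mathcal T$ is closed, so we may let $f\downarrow1_{\mathcal T}$ and then $s\downarrow0$. ∎
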